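# A short proof of convergence rates for variational regularization with non-metric fitting functionals

Claude

*Autonomous unpublished manuscript*

We give a short proof of Flemming's convergence rates theorem for Tikhonov-type regularization with a non-metric fitting functional. The hypotheses are the original ones: a noise bound, a triangle-type inequality, a variational inequality whose rate function is concave near zero and suitably bounded by a line further out, and an a-priori parameter choice given by the slopes of that function. The residual of the regularized solution cancels, so neither convex conjugates nor a maximization over residuals is needed. Three examples show that the constant in the error bound is best possible and that the one auxiliary inequality is necessary for the bound obtained.

## 1 Introduction

An ill-posed equation $F(x)=y^0$ with noisy data $z$ is commonly solved by minimizing a functional $S(F(x),z)+\alpha\Omega(x)$. In applications such as imaging with Poisson noise, the fitting functional $S$ is not a metric. Flemming [3, Theorem 2.14] proved a convergence rate in this generality. Suppose that the exact solution satisfies a variational inequality with a suitable function $\varphi$ and a constant $\beta$, that $S(y^0,z)\le t$, and that $\lambda=\beta/\alpha$ lies between the left and right slopes of $\varphi$ at $t$. Then, under the assumptions listed in Section 2.1, the error is $\mathcal O(\varphi(t))$ as $t\to0$. Our purpose is to simplify the proof of this result.

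Variational inequalities entered the subject in [6]. Rates for general functions $\varphi$ were obtained by Boţ and Hofmann [1] and by Grasmair [5] using Young-type inequalities. The proof in [3] first bounds the error by

$$2\lambda t+\sup_{\tau\ge0}\bigl(\varphi(\tau)-\lambda\tau\bigr)\tag{1.1}$$

and then compares difference quotients on $[0,t)$ and on two further intervals to show that the supremum is attained at $\tau=t$. Werner and Hohage [9, Theorem 3.3] give a concise derivation of the same kind of bound for a more general noise model, assuming that $\varphi^2$ is concave. Following [5], they treat the supremum as a Fenchel conjugate. They then obtain the rate from the biconjugate and the equality case of Young's inequality. Later accounts such as [8, Proposition 2.3] keep this form.

For powers of norms, Hofmann and Mathé [7] use a different parameter choice, namely $\alpha\sim t/\varphi(t)$ in our notation. That rule is also used in [4, Theorem 6], where the proof bounds the residual first. These results do not contain the theorem of [3].

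The proof below omits (1.1) and its evaluation. If $s$ is the residual of the regularized solution, the argument is

$$\text{error}\;\le\;\lambda(t-s)+\varphi(t+s)\;\le\;\lambda t+\varphi(t)\;\le\;2\varphi(t).$$

The first inequality is the standard opening step and is contained in [3, (2.10)]. The other two are the parameter choice with its denominators cleared, together with one line for large $s$, which condenses the corresponding estimate in [3]. For linear $\varphi$, the cancellation of $s$ is the exact penalization effect of Burger and Osher [2]; see also [3, Remark 2.16]. Thus we introduce no new tool. The simplification consists in letting $s$ cancel for every admissible $\varphi$, which removes the optimization step of the proofs in [3] and [9].

Section 2 contains the assumptions, the theorem and its complete proof. Section 3 gives the examples, which the proof does not use. Section 4 concludes.

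## 2 The general result

### 2.1 Setting and assumptions

We use the notation of [3]. Let $X$, $Y$, $Z$ be sets, and let

$$F:D(F)\subseteq X\to Y,\qquad S:Y\times Z\to[0,\infty],\qquad \Omega:X\to(-\infty,\infty].$$

For $z\in Z$ and $\alpha\in(0,\infty)$ put

$$T_\alpha^z(x):=S(F(x),z)+\alpha\Omega(x),\qquad x\in D(F).$$

Fix $x^\dagger\in D(F)$ with $\Omega(x^\dagger)<\infty$ and set $y^0:=F(x^\dagger)$. The error is measured by an arbitrary functional $E_{x^\dagger}:X\to[0,\infty]$.

In [3] the solution $x^\dagger$ is $\Omega$-minimizing, and topological assumptions ensure that $T_\alpha^z$ has minimizers. Our estimate concerns every minimizer and needs neither of these conditions.

**Assumption 2.1.** There are functionals $D_{y^0}:Z\to[0,\infty]$ and $S_{y^0}:Y\to[0,\infty]$ and a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with the following properties:

(i) $\psi$ vanishes exactly at zero, and $\psi(\delta)\to0$ as $\delta\to0$;

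(ii) $S(y^0,z)\le\psi(D_{y^0}(z))$ whenever $D_{y^0}(z)<\infty$;

(iii) $S_{y^0}(y)\le S(y,z)+S(y^0,z)$ for all $y\in Y$ and $z\in Z$.

For $\delta>0$ let $z^\delta$ be any element of $Z$ with $D_{y^0}(z^\delta)\le\delta$. Then

$$S(y^0,z^\delta)\le\psi(\delta)\qquad\text{and}\qquad S_{y^0}(y)\le\psi(\delta)+S(y,z^\delta)\quad\text{for all }y\in Y.\tag{2.1}$$

Given a parameter choice $\delta\mapsto\alpha(\delta)\in(0,\infty)$, we write $x^{z^\delta}_{\alpha(\delta)}$ for any minimizer of $T^{z^\delta}_{\alpha(\delta)}$.

**Definition 2.2.** The solution $x^\dagger$ satisfies a *variational inequality* with constant $\beta>0$ and function $\varphi:[0,\infty)\to[0,\infty)$ if $S_{y^0}(F(x))<\infty$ and

$$E_{x^\dagger}(x)\le\beta\bigl(\Omega(x)-\Omega(x^\dagger)\bigr)+\varphi\bigl(S_{y^0}(F(x))\bigr)\tag{2.2}$$

for all $x$ in a set $M\subseteq D(F)$ that contains all minimizers $x^{z^\delta}_{\alpha(\delta)}$ once $\delta$ is small enough.

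**Assumption 2.3.** For some $\gamma>0$:

(i) $\varphi$ is nondecreasing and $\varphi(0)=0$;

(ii) on $[0,\gamma]$ the function $\varphi$ is concave and strictly increasing;

(iii) $\varphi(\tau)\le\varphi(\gamma)+m(\tau-\gamma)$ for all $\tau>\gamma$, where $\displaystyle m:=\inf_{\sigma\in[0,\gamma)}\frac{\varphi(\gamma)-\varphi(\sigma)}{\gamma-\sigma}$.

### 2.2 Convergence rates

The following is [3, Theorem 2.14], with the explicit bound that the proof there also yields.

**Theorem 2.4** (convergence rates)**.** *Let Assumption 2.1 hold, and let $x^\dagger$ satisfy a variational inequality with $\varphi$ as in Assumption 2.3. Suppose that, for small $\delta>0$,*

$$\inf_{\tau\in[0,\psi(\delta))}\frac{\varphi(\psi(\delta))-\varphi(\tau)}{\psi(\delta)-\tau}\;\ge\;\frac{\beta}{\alpha(\delta)}\;\ge\;\sup_{\tau\in(\psi(\delta),\gamma]}\frac{\varphi(\tau)-\varphi(\psi(\delta))}{\tau-\psi(\delta)}.\tag{2.3}$$

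*Then, for all sufficiently small $\delta>0$, every minimizer satisfies*

$$E_{x^\dagger}\bigl(x^{z^\delta}_{\alpha(\delta)}\bigr)\;\le\;\frac{\beta\,\psi(\delta)}{\alpha(\delta)}+\varphi(\psi(\delta))\;\le\;2\varphi(\psi(\delta)).\tag{2.4}$$

*In particular, the error is $\mathcal O(\varphi(\psi(\delta)))$ as $\delta\to0$.*

*Proof.* Take $\delta$ so small that (2.3) holds, $t:=\psi(\delta)\in(0,\gamma)$, and all minimizers lie in $M$. Let $x$ be a minimizer and put $\alpha:=\alpha(\delta)$, $\lambda:=\beta/\alpha$, $s:=S(F(x),z^\delta)$.

The right half of (2.3) says that

$$\varphi(\tau)\le\varphi(t)+\lambda(\tau-t)\tag{2.5}$$

for $\tau\in[t,\gamma]$. In particular $m\le\frac{\varphi(\gamma)-\varphi(t)}{\gamma-t}\le\lambda$. So (2.5) holds for $\tau>\gamma$ too, because there $\varphi(\tau)\le\varphi(\gamma)+\lambda(\tau-\gamma)\le\varphi(t)+\lambda(\tau-t)$.

Minimality and (2.1) give $s+\alpha\Omega(x)\le t+\alpha\Omega(x^\dagger)<\infty$ and $S_{y^0}(F(x))\le t+s$. Inserting both into (2.2), we obtain

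$$E_{x^\dagger}(x)\;\le\;\lambda(t-s)+\varphi(t+s)\;\overset{(2.5)}{\le}\;\lambda t+\varphi(t)\;\le\;2\varphi(t).$$

The first step uses that $\varphi$ is nondecreasing, and the last is the left half of (2.3) at $\tau=0$. $\square$

**Remark 2.5.** The proof does not use Assumption 2.3(ii). That item only ensures that (2.3) can be satisfied for $\psi(\delta)\in(0,\gamma)$. By concavity each quotient on the left of (2.3) is at least each quotient on the right, and by strict monotonicity the latter are positive.

**Remark 2.6.** Of the left half of (2.3), only the case $\tau=0$ was used. Hence Theorem 2.4 remains true, with the same proof, if the infimum in (2.3) is replaced by the possibly larger number $\varphi(\psi(\delta))/\psi(\delta)$. This admits the choice $\alpha(\delta)=\beta\psi(\delta)/\varphi(\psi(\delta))$, the analogue of the rule in [7], and all values between it and those allowed by (2.3).

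This also shows that the proof is not an evaluation of (1.1) in other notation. For $\varphi(\tau)=\sqrt\tau$ and $\lambda=\varphi(t)/t$, the supremum in (1.1) is attained at $t/4$ rather than at $t$. The bound (1.1) then equals $\frac94\sqrt t$, whereas the proof above gives $2\sqrt t$.

## 3 Examples

In all three examples we take $Y=Z=\mathbb R$, $X=D(F)=M\subseteq\mathbb R$, $F(x)=x$, $x^\dagger=y^0=0$, $\beta=1$, and

$$S(y,z)=|y-z|,\qquad S_{y^0}(y)=|y|,\qquad D_{y^0}(z)=|z|,\qquad \psi(\delta)=\delta,\qquad z^\delta=\delta.$$

Assumption 2.1 is then satisfied.

**Example 3.1** (the constant 2 is best possible)**.** Let $X=\mathbb R$, $\Omega(x)=|x|$, $E_{x^\dagger}(x)=2|x|$ and $\varphi(\tau)=\tau$. Then (2.2) holds with equality, Assumption 2.3 holds with $\gamma=1$, and (2.3) means $\alpha(\delta)=1$. The point $x=\delta$ minimizes $|x-\delta|+|x|$, and its error is $2\delta=2\varphi(\psi(\delta))$.

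**Example 3.2** (inequality (2.5) is necessary)**.** Let $\varphi$ satisfy Assumption 2.3(i) and let $t,\lambda>0$. Suppose that (2.5) fails at some $\tau=t+s$ with $s>0$. Take $X=\{0,\tau\}$ and

$$\Omega(0)=E_{x^\dagger}(0)=0,\qquad\Omega(\tau)=\lambda(t-s),\qquad E_{x^\dagger}(\tau)=\lambda(t-s)+\varphi(\tau).$$

Then $E_{x^\dagger}(\tau)>\lambda t+\varphi(t)>0$, and (2.2) holds with equality. For $\delta=t$ and $\alpha=1/\lambda$, the Tikhonov functional has the value $t$ at both points of $X$. So $\tau$ is a minimizer that violates the first inequality in (2.4).

Together with the proof of Theorem 2.4, this gives an equivalence. For fixed $\varphi$, $t$ and $\lambda$, the error bound $\lambda t+\varphi(t)$ holds for the minimizers in $M$ of every problem satisfying (2.1) and (2.2) if and only if (2.5) holds for all $\tau\ge t$.

**Example 3.3** (Assumption 2.3(iii) cannot be dropped)**.** Let $X=\{0,2\}$, $\Omega(0)=4$, $\Omega(2)=0$, $E_{x^\dagger}(x)=x$ and $\varphi(\tau)=\max\{\tau,\tau^3\}$. Items (i) and (ii) of Assumption 2.3 hold with $\gamma=1$. Inequality (2.2) reads $0\le0$ at $x=0$ and $2\le-4+8$ at $x=2$. For $\delta<1$ the rule (2.3) gives $\alpha(\delta)=1$, and

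$$T_1^{z^\delta}(2)=2-\delta<4+\delta=T_1^{z^\delta}(0).$$

The error therefore equals $2$ for every $\delta\in(0,1)$. So any proof of the theorem must use the behaviour of $\varphi$ beyond $\gamma$.

## 4 Conclusions and open questions

Under its original assumptions, the convergence rates theorem of [3] follows from one comparison of the minimizer with $x^\dagger$, one use of the variational inequality, and the scalar inequality (2.5). The parameter choice supplies (2.5) almost verbatim, and by Example 3.2 this inequality is exactly what the first bound in (2.4) requires.

Like the original theorem, the result needs $\varphi$ to be known when $\alpha$ is chosen. The bound (1.1) holds for every $\alpha$ and therefore remains useful for a-posteriori rules such as the balancing principle in [9]. We have not examined whether the analysis of those rules can be shortened in a similar way.
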